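# Byzantine Agents in Heterogeneous Cooperative Bandits: The Optimal Speedup Is √M

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), $M$ agents share what they learn about $K$ arms over $T$ rounds. We study the case in which each agent can pull only its own subset of the arms and an unknown set of agents is Byzantine, an extension left open by Awerbuch and Kleinberg in 2005. For stochastic rewards, $T\ge K\sqrt M$, and any constant fraction of Byzantine agents, we show that the minimax total regret of the honest agents is
$$M^{3/4}\sqrt{KT}+M\sqrt T,$$
up to logarithmic factors and a factor $M^{o(1)}$. The first term is the geometric mean of the regrets under full trust and under no cooperation. The lower bound needs only reward poisoning at a cost sublinear in $T$. The upper bound tolerates any number of Byzantine agents, and each agent posts only polylogarithmically many arm names. Our algorithm turns the target selection rule of an attack by Zuo et al. into a defense.

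## 1 Introduction

In CMA2B, each of $M$ agents pulls one of $K$ stochastic arms in each of $T$ rounds, and the agents communicate in order to reduce their total regret. In the heterogeneous setting [3, 4, 5], every agent is restricted to a local subset of the arms and competes with the best arm in that subset. Agents who learn alone have total regret $O(M\sqrt{KT})$. Agents who pool their samples face a sleeping bandit [6] and have regret $\tilde O(\sqrt{MKT})$ for large $T$, where $\tilde O$ hides logarithmic factors. Pooling therefore makes learning $M$ times faster.

Pooling also spreads misinformation. Zuo et al. [1] showed that an attacker can mislead many agents running cooperative UCB by poisoning the rewards of a few. Their attack rests on an observation about heterogeneous arm sets. Among the agents that share an arm, the one with the least attractive alternative is the first to try it again. We call this agent the *gatekeeper* of the arm. Controlling it is enough to hide the arm from the others.

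When all agents have the same arms, much of the benefit of cooperation survives Byzantine behavior. Awerbuch and Kleinberg [2] proved this in 2005, and listed agents restricted to subsets of the arms among their open problems. For arbitrary local arm sets and a constant fraction of Byzantine agents, we know of no regret bound that improves on learning alone, and of no lower bound that exceeds those of the homogeneous setting. This paper answers the following question: *how much can agents with different arm sets gain from cooperation when they cannot trust each other?*

There are three obstacles. First, voting does not help, because an honest majority overall need not be a majority among the users of a given arm. Second, an agent cannot simply imitate a successful peer, whose arm may be unavailable to it. Third, $M$ agents may have $M$ different optimal arms, so there is no single piece of good news to spread. We overcome these obstacles by using gatekeepers for defense. The optimal arms of about $\sqrt M$ sampled agents determine a short list of candidates for a typical agent, and the honest agents can search for these lists together.

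**Our Contributions.** We determine the optimal exponent of $M$ in the regret.

- In Section 3, we show that an attacker who controls $f$ agents can force regret $f^{3/4-o(1)}\sqrt{KT}$ on every algorithm.
- In Section 4.1, we construct a small family of shortlist rules that depends only on the arm sets. For any reward means and any group of agents, one rule lists the optimal arms of half of the group.
- In Section 4.2, we give the Sample-Then-Announce (STA) algorithm. Its regret is $\tilde O(M^{3/4}\sqrt{KT}+M\sqrt T)$ against any number of Byzantine agents. Hence, for $K\ge\sqrt M$, the best worst-case speedup is $M^{1/2\pm o(1)}$, up to logarithmic factors.
- In Section 4.3, we treat a stronger attacker who also sees the honest agents' private observations. A variant of STA then has regret $\tilde O(M^{5/6}\sqrt{KT}+M\sqrt T)$. We do not know whether this second exponent is optimal.

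All proofs are in the appendix.

**Related Work.** Awerbuch and Kleinberg [2] and Christiano [11] allow a dishonest majority in nonstochastic models with a common action set. Byzantine stochastic bandits with a common action set are studied in [7, 8, 9, 10]. Three earlier works combine restricted access with an adversary. Awerbuch et al. [14] count probes in a search model where one probe reveals whether an object is good. Mitra et al. [13] identify a globally best arm using redundant clients. Ghaffari et al. [12] bound the regret in our heterogeneous model under a corruption budget $C$. Their bound is linear in $C$, so it is vacuous for Byzantine agents, for whom $C$ can be linear in $T$.

We take two ideas from [1], and none of its theorems: the gatekeeper rule, and the search for agents that can be misled simultaneously. Baek and Farias [4] had also observed that exploration falls on the group with the worst alternative. Our hard instance blows up a Behrend-type Ruzsa–Szemerédi graph [15, 16, 17], a standard tool for streaming lower bounds [18]. Our shortlists resemble the fingerprints of Kleitman and Winston [19], and we analyze them by a standard sampling symmetry [20]. The doubling update follows Winnow [21], and our screening routine is successive elimination [22].

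## 2 Preliminaries

Let $\mathcal K=\{1,\dots,K\}$ be the arms, with $K\ge2$, and let $\mathcal M=\{1,\dots,M\}$ be the agents. Arm $k$ has an unknown reward distribution on $[0,1]$ with mean $\mu(k)$. We order the arms by mean, breaking ties by index, and write $k\succ k'$ if $k$ is ranked higher. The horizon $T$ is known.

**Heterogeneous settings.** Agent $m$ has a nonempty, publicly known arm set $\mathcal K^{(m)}\subseteq\mathcal K$. Its *local optimal arm* $k_*^{(m)}$ is the highest-ranked arm of this set, and its gaps are $\Delta^{(m)}(k)=\mu(k_*^{(m)})-\mu(k)$. In round $t$, it pulls an arm $k_t^{(m)}\in\mathcal K^{(m)}$ and privately observes an independent reward. There are no collisions. After each round, agents $1,\dots,M$ take turns posting messages, possibly empty, under their own names on a public board.

**Threat model.** The attacker knows the algorithm and the reward distributions. Before the game, it chooses a set $\mathcal D$ of at most $f$ *target agents*, whose observations, pulls and posts it then controls. It reads each post as soon as that post appears. The other agents form the honest set $\mathcal H$, and their regret is
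$$R(T)=\mathbb E\sum_{m\in\mathcal H}\sum_{t=1}^T\Delta^{(m)}(k_t^{(m)}).$$
The attacker learns about the honest agents' coins, pulls and rewards only through the board. In Section 4.3 we also consider an *omniscient* attacker, who sees them as soon as they are realized.

The minimax regret $R^*(M,K,f,T)$ is the maximum over local arm sets, of the infimum over algorithms, of the supremum of $R(T)$ over reward distributions and attackers.

## 3 Attacks against Arbitrary Algorithms

Our attacker gives each agent a private version of the environment, drawn independently of the others' versions. Communication then tells an agent nothing about its own version. The difficulty is to make many of these versions agree with one true environment, because only honest agents count toward the regret.

Suppose that $n$ *active* agents have arm sets $\{1\}\cup\mathcal A_m$, where $1\notin\mathcal A_m$ and $|\mathcal A_m|=d$. All other agents have only arm 1. A *profile* $y$ assigns to each active agent a value $y_m\in\mathcal A_m\cup\{\bot\}$. Here $y_m$ is the only arm that looks better than arm 1 to agent $m$, and $\bot$ means that there is none. We write $y_{-m}$ for the other coordinates.

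**Condition 1 (Conflict-free agents).** A set $H$ of active agents is *conflict-free* under $y$ if $y_m\ne\bot$ and $y_{m'}\notin\mathcal A_m\setminus\{y_m\}$ for all $m,m'\in H$.

**Proposition 1.** *Let $n\le f$. Suppose there are sets $F_m(y_{-m})\subseteq\mathcal A_m$, each of size at least $d/2$, such that for every $y$ the agents with $y_m\in F_m(y_{-m})$ can be partitioned into at most $\chi$ conflict-free sets. If $T\ge d\chi$, then for every algorithm there are Bernoulli arms and an attack with*
$$R(T)\ge\frac n{256}\sqrt{\frac{dT}{\chi}}.$$
*The attack changes only the rewards observed by the target agents, by a total of at most $\frac n2\sqrt{d\chi T}$ in expectation.*

We apply this proposition to about $\sqrt f$ groups of about $\sqrt f$ agents each. The groups are joined to clusters of arms by a dense bipartite graph whose edges split into about $\sqrt f$ induced matchings. Up to factors $f^{o(1)}$, this gives $n=f$, $d=K$ and $\chi=\sqrt f$.

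**Theorem 1.** *Suppose $2\le f\le M$ and $T\ge K\sqrt f$, and let $\nu=\lceil\sqrt{\log_2 f}\,\rceil$. Then*
$$R^*(M,K,f,T)\ge 2^{-4\nu-11}\left(f^{3/4}\sqrt{KT}+f\sqrt T\right).$$

The target agents in this attack run the algorithm faithfully on poisoned rewards, as in [1], and the expected attack cost is at most $f^{5/4}\sqrt{KT}$. The bound holds even if a trusted server sees all post-attack observations and chooses all pulls.

## 4 Defenses in Heterogeneous Settings

We first show that the agents' optimal arms have a short approximate description. We then give an algorithm that learns such descriptions from untrusted posts.

### 4.1 Gatekeeper Shortlists

Suppose agent $g$ can pull arm $k$ but has a better arm. Then $k$ is also suboptimal for every agent whose optimal arm is at least as good as that of $g$. So the agent with the worst optimal arm, among those that pass over $k$, rules out $k$ for all of them. This is the gatekeeper of $k$. Naming a gatekeeper for every arm would take too many bits, so we use the gatekeepers within a small sample of agents.

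Fix an integer $b\ge1$ and let $J=\lfloor 2K/b\rfloor$. A *shortlist rule* $\pi$ is a sequence of pairs $(m_1,k_1),\dots,(m_J,k_J)$ with $k_j\in\mathcal K^{(m_j)}$. It gives arm $k$ the score
$$\min\{j: k\in\mathcal K^{(m_j)}\setminus\{k_j\}\},$$
where the minimum of the empty set is $\infty$. The *shortlist* $\pi(m)$ consists of the $b_m=\min\{b,|\mathcal K^{(m)}|\}$ arms of $\mathcal K^{(m)}$ with the highest scores, with ties broken by index. The set $\Pi_b$ of all shortlist rules does not depend on $\mu$, and
$$\ln|\Pi_b|\le\frac{2K}{b}\ln(MK).\tag{1}$$

**Theorem 2.** *For every $\mu$ and every $\mathcal U\subseteq\mathcal M$, there is a rule $\pi\in\Pi_b$ such that $k_*^{(m)}\in\pi(m)$ for at least half of the agents $m\in\mathcal U$.*

### 4.2 STA: Sample-Then-Announce Strategy

From now on $K$ is a power of two. This can be arranged by adding arms that nobody can pull, which at most doubles $K$. Set
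$$\lambda=\lceil3\ln(4MKT)\rceil,\qquad L=\log_2K,\qquad s_\ell=2^\ell/K\quad(0\le\ell\le L).$$
Note that $\lambda\ge4$ and $2L+1\le\lambda$.

**Screening.** An agent compares arms using only its own rewards. Algorithm 1 takes a set $S$ of at most $h$ arms, a default arm $k_0\in S$, and a precision $\varepsilon=2^{-i}$. It lasts exactly $2\lambda h/\varepsilon^2$ rounds, which keeps the honest agents synchronized.

> **Algorithm 1** $\mathrm{Screen}(S,k_0,h,\varepsilon)$
>
> 1. For $j=1,\dots,2\lambda/\varepsilon^2$:
>    - Pull each surviving arm of $S$ once.
>    - Discard each arm whose empirical mean in this call is more than $2\sqrt{\lambda/(2j)}$ below the largest among the survivors.
> 2. Pull $k_0$ in all unused rounds of the call.
> 3. Return a survivor with the largest empirical mean.

**Sampling and Announcing.** STA runs in phases of increasing precision, and each phase has levels $0,\dots,L$. At level $\ell$, agent $m$ samples arms from a distribution $P_\ell^{(m)}$. The aim is to maintain $P_\ell^{(m)}(k_*^{(m)})\ge s_\ell$ until the agent has sampled a nearly optimal arm.

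> **Algorithm 2** STA (agent $m$, parameter $\rho\ge\sqrt T$)
>
> 1. Let the *incumbent* $k_0$ be any arm of $\mathcal K^{(m)}$.
> 2. For phases $i=1,2,\dots$, as long as the whole phase fits within the horizon:
>    - Set $\varepsilon=2^{-i}$ and $q=\lceil\rho\varepsilon\rceil$. Let $P_0^{(m)}$ be uniform on $\mathcal K^{(m)}$.
>    - For $\ell=0,\dots,L$:
>      - Let $S_\ell^{(m)}$ consist of $k_0$ and $q$ independent draws from $P_\ell^{(m)}$.
>      - If $\ell<L$, run $\mathrm{Screen}(S_\ell^{(m)},k_0,q+1,\varepsilon)$, post its output $v^{(m)}$, and compute $P_{\ell+1}^{(m)}$ by Algorithm 3.
>    - Replace $k_0$ by $\mathrm{Screen}\big(\bigcup_\ell S_\ell^{(m)},k_0,(L+1)(q+1),\varepsilon\big)$.
> 3. Pull $k_0$ in all remaining rounds.

Every agent can run the following update from the board. Missing or malformed posts are ignored.

> **Algorithm 3** Shortlist update at level $\ell$
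>
> 1. Set $b=\lceil K/\sqrt M\rceil$, and set $w(\pi)=1$ for all $\pi\in\Pi_b$.
> 2. For $m=1,\dots,M$:
>    - Define $P_{\ell+1}^{(m)}(k)=\dfrac{\sum_{\pi:\,k\in\pi(m)}w(\pi)}{b_m\sum_\pi w(\pi)}$.
>    - Read $v^{(m)}$. If $P_{\ell+1}^{(m)}(v^{(m)})<2s_\ell$, double $w(\pi)$ for every $\pi$ with $v^{(m)}\in\pi(m)$.

**Analysis.** STA does not need to know $f$, and each agent posts at most $\lambda^2$ arm names.

**Theorem 3.** *Let $\rho=\sqrt{T(1+K/\sqrt M)}$. For all local arm sets, all horizons and any number of target agents, STA satisfies*
$$R(T)\le170\lambda^3M\rho+1=O\left(\big(M^{3/4}\sqrt{KT}+M\sqrt T\big)\log^3(MKT)\right).$$

Theorems 1 and 3 together give our main result.

**Corollary 1.** *Fix $\alpha\in(0,1]$. If $\max\{2,\alpha M\}\le f\le M$ and $T\ge K\sqrt M$, then*
$$\alpha\,2^{-O(\sqrt{\log M})}\le\frac{R^*(M,K,f,T)}{M^{3/4}\sqrt{KT}+M\sqrt T}\le O\big(\log^3(MKT)\big).$$

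The loss of $M^{1/4}$ relative to full trust requires both heterogeneity and dishonesty. If all arm sets are equal, we can replace $\Pi_b$ by the at most $K$ rules that recommend one arm to everybody. The same proof, with $b=1$ and $\rho=\sqrt{T(1+K/M)}$, then gives regret $\tilde O(\sqrt{MKT}+M\sqrt T)$.

*Proof Challenge and Key Idea.* At the first level, few honest agents sample their optimal arm, so most posts can be false. We do not try to identify the true ones. Instead, we bound the number of honest agents that *fall behind* at level $\ell$: they sample no nearly optimal arm, and their probability for the optimal arm fails to rise from $s_\ell$ to $2s_\ell$.

By Theorem 2, a single rule $\pi$ lists the optimal arms of half of these agents. An agent in this position posts its optimal arm with probability of order $qs_\ell$, and every such post doubles $w(\pi)$. Weights never decrease, so the attacker cannot undo this progress. On the other hand, any post, true or false, raises the total weight by a factor of at most $1+2bs_\ell$. Up to logarithms, the number of agents that fall behind is therefore at most
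$$\frac{K/b+bs_\ell M}{qs_\ell}.$$
At $s_0=1/K$, the two terms balance when $b=K/\sqrt M$. This is the source of the square root.

### 4.3 Defense against an Omniscient Attacker

The proof of Theorem 3 uses privacy in one place: earlier posts at a level must be independent of an honest agent's current sample. Against an omniscient attacker, we replace Algorithm 3 by a batch update.

Let $r_0$ be the power of two in $[M^{1/3},2M^{1/3})$. At level $\ell<L$, define the integers
$$r=\min\{r_0,1/(2s_\ell)\},\qquad b=1/(2s_\ell r).$$
Say that $\pi$ *covers* the post of agent $m$ if $v^{(m)}\in\pi(m)$. After all agents have posted, choose $\pi_1,\dots,\pi_r\in\Pi_b$ in turn, each covering as many still uncovered posts as possible. Ties are broken in a fixed order. To sample from $P_{\ell+1}^{(m)}$, choose $j\in\{1,\dots,r\}$ uniformly and then a uniform arm of $\pi_j(m)$.

**Theorem 4.** *Let $\rho=\sqrt{T(1+K/M^{1/3})}$. Against an omniscient attacker with any number of target agents, STA with the batch update satisfies*
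$$R(T)=O\left(\big(M^{5/6}\sqrt{KT}+M\sqrt T\big)\log^4(MKT)\right).$$

## 5 Concluding Remarks

When agents have different arm sets and a constant fraction of them may be Byzantine, cooperation among $M$ agents is worth about as much, in the worst case, as trusted cooperation among $\sqrt M$. This settles the stochastic, fixed-subset case of the question in [2], up to subpolynomial factors.

Our results have several limitations. STA keeps up to $(MK)^{2\sqrt M}$ weights, so it does not run in polynomial time. The bounds need not match when $f$ is polynomially smaller than $M$ or when $T<K\sqrt M$. For an omniscient attacker, we place the exponent only between $3/4$ and $5/6$. Finally, our upper bounds do not cover nonstochastic rewards or arm sets that change over time.

## References

1. J. Zuo, Z. Zhang, X. Wang, C. Chen, S. Li, J. C. S. Lui, M. Hajiesmaili, and A. Wierman. Adversarial attacks on cooperative multi-agent bandits. arXiv:2311.01698, 2023.
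2. B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *COLT*, 2005. Journal version in *J. Comput. Syst. Sci.*, 2008.
3. L. Yang, Y.-Z. J. Chen, M. Hajiesmaili, J. C. S. Lui, and D. Towsley. Distributed bandits with heterogeneous agents. *INFOCOM*, 2022.
4. J. Baek and V. F. Farias. Fair exploration via axiomatic bargaining. arXiv:2106.02553, 2021.
5. M. Blanchard and V. Goyal. Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313, 2025.
6. R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
7. D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812, 2020.
8. A. Mitra, A. Adibi, G. J. Pappas, and H. Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. arXiv:2206.02834, 2022.
9. J. Zhu, A. Koppel, A. Velasquez, and J. Liu. Byzantine-resilient decentralized multi-armed bandits. arXiv:2310.07320, 2023.
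10. Z. Hu, Y. Wang, and C. Chen. Robust decentralized multi-armed bandits: From corruption-resilience to Byzantine-resilience. arXiv:2511.10344, 2025.
11. P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.
12. F. Ghaffari, X. Wang, J. Zuo, and M. Hajiesmaili. Multi-agent stochastic bandits robust to adversarial corruptions. arXiv:2411.08167, 2024.
13. A. Mitra, H. Hassani, and G. Pappas. Exploiting heterogeneity in robust federated best-arm identification. arXiv:2109.05700, 2021.
14. B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Collaboration of untrusting peers with changing interests. *ACM EC*, 2004.
15. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
16. I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 1978.
17. N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.
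18. A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. *SODA*, 2012.
19. D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
20. B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
21. N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
22. E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
23. T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Let $\varepsilon=\frac14\sqrt{d\chi/T}\le\frac14$. For a profile $y$, consider the following experiment. All agents run the algorithm and observe independent Bernoulli rewards. Arm 1 has mean $\frac12$ for everyone. For active agent $m$, arm $y_m$ has mean $\frac12+\varepsilon$ and the other arms of $\mathcal A_m$ have mean $\frac12-\varepsilon$. Let $N_{m,k}$ count the pulls of arm $k$ by agent $m$, and define
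$$R_m(y)=\begin{cases}\varepsilon\sum_{k\in\mathcal A_m}\mathbb E_y[N_{m,k}]&\text{if }y_m=\bot,\\[2pt] \varepsilon\,\mathbb E_y[T-N_{m,y_m}]&\text{otherwise.}\end{cases}$$

This experiment can be produced by two kinds of attack. In both, arm 1 has true mean $\frac12$.

1. All other arms have true mean $\frac12-\varepsilon$. The targets are the active agents with $y_m\ne\bot$.
2. For a conflict-free set $H$, the arms $\{y_m:m\in H\}$ have true mean $\frac12+\varepsilon$ and the remaining arms have true mean $\frac12-\varepsilon$. The targets are the active agents outside $H$.

In each case, the honest agents' rewards already have the distributions of the experiment. For the second kind, this is Condition 1. The attacker gives each target its required distribution by randomly flipping rewards, at expected cost at most $2\varepsilon$ per pull. There are at most $n\le f$ targets, and the expected total cost is at most $2n\varepsilon T=\frac n2\sqrt{d\chi T}$.

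An honest active agent has regret at least $R_m(y)$. Let $\bar R$ be the largest regret of the algorithm over this finite family of attacks. Use the first kind of attack once, and use the second kind for the best class of the assumed partition. For every $y$, this gives
$$2\bar R\ge\sum_mR_m(y)\Big(\mathbf 1\{y_m=\bot\}+\frac1\chi\mathbf 1\{y_m\in F_m(y_{-m})\}\Big).\tag{2}$$

Now draw the coordinates of $y$ independently. Each is $\bot$ with probability $\frac12$ and is otherwise uniform on $\mathcal A_m$. Fix $m$ and $y_{-m}$, and let the subscripts $\bot$ and $k$ indicate the value of $y_m$. The conditional expectation of the $m$-th term of (2) is at least
$$\frac\varepsilon2\sum_{k\in F_m(y_{-m})}\left(\mathbb E_\bot[N_{m,k}]+\frac{\mathbb E_k[T-N_{m,k}]}{d\chi}\right).\tag{3}$$

We claim that each summand is at least $T/(8d\chi)$, which equals $1/(128\varepsilon^2)$. Suppose that $\mathbb E_\bot[N_{m,k}]$ is smaller than this value. The two experiments differ only in the rewards that agent $m$ receives from arm $k$. The chain rule for relative entropy [23, Lemma 15.1], with agent–arm pairs as arms, gives
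$$\mathrm{KL}(\mathbb P_\bot\|\mathbb P_k)=\mathbb E_\bot[N_{m,k}]\cdot2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2\,\mathbb E_\bot[N_{m,k}]\le\frac18.$$
By Pinsker's inequality, the total variation distance is at most $\frac14$. By Markov's inequality, $\mathbb P_\bot(N_{m,k}\ge T/2)\le\frac14$. Hence $\mathbb P_k(N_{m,k}<T/2)\ge\frac12$ and $\mathbb E_k[T-N_{m,k}]\ge T/4$, which proves the claim.

So (3) is at least $\frac\varepsilon2\cdot\frac d2\cdot\frac T{8d\chi}=\frac{\varepsilon T}{32\chi}$. Taking expectations in (2) yields
$$\bar R\ge\frac{n\varepsilon T}{64\chi}=\frac n{256}\sqrt{\frac{dT}\chi}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

First take $n=f$ and $\mathcal A_m=F_m=\{2\}$ for all active agents. The agents with $y_m=2$ are conflict-free, so Proposition 1 applies with $d=\chi=1$ and gives
$$R^*\ge f\sqrt T/256.\tag{4}$$
The theorem follows by averaging (4) with the bound
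$$R^*\ge2^{-4\nu-10}f^{3/4}\sqrt{KT},\tag{5}$$
which we now prove.

Let $p=\lfloor f^{1/(2\nu)}\rfloor$, $V=\{1,\dots,p\}^\nu$ and $N=p^\nu$. Then $2^{-\nu}\sqrt f\le N\le\sqrt f$ and $p^2\le2^\nu$. If $K\le8^\nu N$, then $\sqrt K\le2^{3\nu/2}f^{1/4}$, and (5) follows from (4). So assume $K>8^\nu N$.

**Arm sets.** The squared distance between two points of $V$ takes at most $\nu p^2\le4^\nu$ values. For $x,u\in V$, define the label
$$c(x,u)=\big(x+u,\ \|x-u\|^2\big).$$
There are at most $(2p)^\nu4^\nu=8^\nu N$ labels. Assign to the labels disjoint *clusters* of arms from $\{2,\dots,K\}$, each of size
$$a=\left\lfloor\frac{K-1}{8^\nu N}\right\rfloor\ge\frac K{2\cdot8^\nu N}.$$
For each $x\in V$, create a *group* of $\lceil N/2\rceil$ active agents. For an agent $m$ in this group, let $\mathcal A_m$ be the union of the $N$ distinct clusters with labels $c(x,u)$, $u\in V$. Thus $N^2/2\le n\le N^2\le f$, and $d=Na$ lies between $K/(2\cdot8^\nu)$ and $K/8^\nu$.

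Let $F_m(y_{-m})$ be the union of those clusters of $\mathcal A_m$ that contain no arm $y_{m'}$ of another member $m'$ of the same group. At most $\lceil N/2\rceil-1$ clusters are excluded, so $|F_m(y_{-m})|\ge d/2$.

**Partition.** Consider the agents with $y_m\in F_m(y_{-m})$. If such an agent belongs to group $x$ and $y_m$ lies in cluster $c(x,u)$, give it the color $(u,\|x-u\|^2)$. There are at most $\chi=4^\nu N$ colors. We show that each color class is conflict-free.

Let $m\ne m'$ have the same color, with first component $u$, and let their groups be $x$ and $x'$. If $x=x'$, then $y_m$ and $y_{m'}$ lie in the same cluster, which the definition of $F_m$ excludes. So $x\ne x'$.

Suppose $y_{m'}\in\mathcal A_m$. Then $c(x',u)=c(x,u')$ for some $u'\in V$. Put $z=x-u$ and $z'=x'-u$. The first components of the two labels give $x-u'=2z-z'$. The second components and the common color give $\|2z-z'\|=\|z'\|=\|z\|$. The parallelogram identity
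$$\|2z-z'\|^2+\|z'\|^2=2\|z\|^2+2\|z-z'\|^2$$
now forces $z=z'$, a contradiction. Hence $y_{m'}\notin\mathcal A_m$.

**Conclusion.** Since $d\chi\le KN\le T$, Proposition 1 gives
$$R^*\ge\frac{N^2}{512}\sqrt{\frac{KT}{2\cdot32^\nu N}}\ge2^{-10}\,2^{-5\nu/2}N^{3/2}\sqrt{KT}\ge2^{-4\nu-10}f^{3/4}\sqrt{KT}.\qquad\blacksquare$$

### A.3 Proof of Theorem 2

Assume $\mathcal U\ne\emptyset$, and draw $g_0,g_1,\dots,g_J$ independently and uniformly from $\mathcal U$. Say that index $j$ *passes over* arm $k$ if $k\in\mathcal K^{(g_j)}\setminus\{k_*^{(g_j)}\}$. Call $j$ the *gatekeeper* of $k$ if it passes over $k$, and every other index $j'$ that passes over $k$ has $k_*^{(g_{j'})}\succ k_*^{(g_j)}$.

Each arm has at most one gatekeeper. By symmetry, index 0 is the gatekeeper of at most $K/(J+1)<b/2$ arms in expectation. By Markov's inequality, with probability at least $\frac12$ it is the gatekeeper of fewer than $b$ arms.

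Let $\pi$ consist of the pairs $(g_j,k_*^{(g_j)})$ for $1\le j\le J$, sorted from the worst local optimal arm to the best. Let $j_0$ be the number of these pairs with $k_*^{(g_j)}\preceq k_*^{(g_0)}$. None of the first $j_0$ agents in $\pi$ passes over $k_*^{(g_0)}$, so this arm has score greater than $j_0$.

Now take any other arm of $\mathcal K^{(g_0)}$ whose gatekeeper is not index 0. One of the first $j_0$ agents in $\pi$ passes over it, so its score is at most $j_0$. Thus only arms whose gatekeeper is index 0 can precede $k_*^{(g_0)}$ among the arms of $\mathcal K^{(g_0)}$.

It follows that $k_*^{(g_0)}\in\pi(g_0)$ with probability at least $\frac12$. Since $g_0$ is uniform on $\mathcal U$ and independent of $\pi$, some realization of $\pi$ has the required property. $\blacksquare$

### A.4 Proof of Theorem 3

We use four lemmas. The first three hold for either update rule and either attacker.

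**Lemma 1.** *Suppose an honest agent $m$ makes a call to Screen that lasts $\tau$ rounds. Conditionally on the past, with probability at least $1-2\tau e^{-\lambda}$ the call* succeeds*, meaning that both of the following hold.*

1. *The returned arm has mean at least $\max_{k\in S}\mu(k)-\varepsilon$.*
2. *The gaps of the pulled arms sum to at most $\tau(\Delta^{(m)}(k_0)+5\varepsilon)$.*

*Proof.* Let $\beta_j=\sqrt{\lambda/(2j)}$. There are at most $\tau$ pairs $(k,j)$ with $k\in S$ and $j\le2\lambda/\varepsilon^2$. By Hoeffding's inequality and a union bound, with the stated probability the mean of the first $j$ samples of $k$ is within $\beta_j$ of $\mu(k)$ for all these pairs.

On this event the best arm of $S$ is never discarded, and every survivor of sweep $j$ is within $4\beta_j$ of it. In the last sweep $2\beta_j=\varepsilon$, which gives the first claim.

Relative to the best arm of $S$, the pulls of one arm during the sweeps lose at most
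$$1+\sum_{j\le2\lambda/\varepsilon^2}4\beta_j\le1+8\lambda/\varepsilon\le9\lambda/\varepsilon.$$
The sum over all arms is at most $9\lambda h/\varepsilon\le5\tau\varepsilon$. Both $k_0$ and the best arm of $S$ have gap at most $\Delta^{(m)}(k_0)$, which gives the second claim. $\square$

Fix a phase, with parameters $\varepsilon$ and $q$, and a level $\ell<L$. Write $s=s_\ell$. Call an arm *good* for $m$ if its gap is at most $\varepsilon$. For an honest agent $m$, define the disjoint events
$$\mathrm{Miss}_m=\{S_\ell^{(m)}\text{ contains no good arm}\},\qquad\mathrm{Hit}_m=\{v^{(m)}=k_*^{(m)}\}.$$
The agents that fall behind at this level form the random set
$$\mathcal U_\ell=\big\{m\in\mathcal H:\ P_\ell^{(m)}(k_*^{(m)})\ge s,\ \ P_{\ell+1}^{(m)}(k_*^{(m)})<2s,\ \ \mathrm{Miss}_m\text{ occurs}\big\}.$$
Call the level *low* if $qs<\lambda$.

**Lemma 2.** *Suppose that $\sum_{\ell\text{ low}}\mathbb E|\mathcal U_\ell|\le\Psi/q$ in every phase. Then*
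$$R(T)\le110\lambda^3M\rho+3\lambda T\Psi/\rho+1.$$

*Proof.* Call an honest agent *unserved* in a phase if none of $S_0^{(m)},\dots,S_L^{(m)}$ contains a good arm. Let $\ell^*$ be the first level with $qs_{\ell}\ge\lambda$, or $L$ if there is none. We always have $P_0^{(m)}(k_*^{(m)})\ge s_0$. So an unserved agent either belongs to $\mathcal U_\ell$ for some $\ell<\ell^*$, or has $P_{\ell^*}^{(m)}(k_*^{(m)})\ge s_{\ell^*}$ and fails to draw $k_*^{(m)}$ at level $\ell^*$. The latter event has probability at most $(1-s_{\ell^*})^q\le e^{-\lambda}$. Therefore
$$\mathbb E[\text{number of unserved agents}]\le\Psi/q+Me^{-\lambda}.\tag{6}$$

Let $I$ be the number of phases that are run, and let $\varepsilon_i$, $q_i$ and $\tau_i$ be the precision, sample size and length of phase $i$. These are deterministic, and
$$\tau_i=(2L+1)(q_i+1)\cdot2\lambda/\varepsilon_i^2.$$
We have $4^I\le T$. Hence $I+1\le\lambda$, and $1/\varepsilon_i\le2\sqrt T\le2\rho$ for $i\le I+1$. For these $i$,
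$$\tau_i\varepsilon_i\le2\lambda^2(\rho+2/\varepsilon_i)\le10\lambda^2\rho.\tag{7}$$
Fewer than $\tau_{I+1}$ rounds remain after phase $I$.

By Lemma 1, all honest calls to Screen succeed except with probability at most $2MTe^{-\lambda}$. Assume that they do. Fix an honest agent and $0\le i\le I$. Let $a\le i$ be the last phase in which the agent was served, with $a=0$ and $\varepsilon_0=1$ if there is none. After phase $a$ its incumbent has gap at most $2\varepsilon_a$, and each later phase $j$ adds at most $\varepsilon_j$. So after phase $i$ the gap is at most
$$3\varepsilon_a=3\varepsilon_i+3\sum_{j=a+1}^i\varepsilon_j\le3\varepsilon_i+3\sum_{j=1}^I\varepsilon_j\mathbf 1\{\text{unserved in phase }j\}.$$
By Lemma 1 and $\varepsilon_{i-1}=2\varepsilon_i$, the agent's gaps over the whole game sum to at most
$$\sum_{i=1}^{I+1}11\tau_i\varepsilon_i+3T\sum_{j=1}^I\varepsilon_j\mathbf 1\{\text{unserved in phase }j\}.$$
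Sum over the honest agents, take expectations, and apply (6), (7) and $q_j\ge\rho\varepsilon_j$. Charging $MT$ when some call fails, we get
$$R(T)\le110\lambda^3M\rho+3\lambda T\Psi/\rho+(3MT+2M^2T^2)e^{-\lambda}.$$
The last term is at most 1. $\square$

Return to a fixed phase and level. Let $\mathcal G_0$ be generated by the entire history before this level, the attacker's coins, and the reward tables of the target agents. Given $\mathcal G_0$, the draws and rewards of different honest agents at this level are independent. Define
$$\gamma=\ln(1+qs/4),\qquad\xi_m=\exp\big(\gamma\,\mathbf 1\{\mathrm{Miss}_m\}\big)\,2^{-\mathbf 1\{\mathrm{Hit}_m\}}.$$
At a low level,
$$\gamma\ge\frac{qs}{4+qs}\ge\frac{qs}{2\lambda}.\tag{8}$$

**Lemma 3.** *If $m$ is honest and $P_\ell^{(m)}(k_*^{(m)})\ge s$, then $\mathbb E[\xi_m\mid\mathcal G_0]\le1$.*

*Proof.* All probabilities are conditional on $\mathcal G_0$. If the incumbent is good, then $\mathrm{Miss}_m$ cannot occur and $\xi_m\le1$.

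Otherwise, let $\theta$ be the probability that one draw is good, so that $\mathbb P(\mathrm{Miss}_m)=(1-\theta)^q$. With probability at least $qs(1-\theta)^{q-1}$, one draw is $k_*^{(m)}$ and no other draw is good. In that case $k_*^{(m)}$ is the only good arm in $S_\ell^{(m)}$, and a successful call to Screen returns it. The call succeeds with probability at least $\frac12$. Hence $\mathbb P(\mathrm{Hit}_m)\ge\frac{qs}2\mathbb P(\mathrm{Miss}_m)$, and
$$\mathbb E[\xi_m]=1+\frac{qs}4\mathbb P(\mathrm{Miss}_m)-\frac12\mathbb P(\mathrm{Hit}_m)\le1.\qquad\square$$

**Lemma 4.** *Suppose STA uses Algorithm 3 and the attacker is not omniscient. At every low level,*
$$\mathbb E|\mathcal U_\ell|\le\frac{8\lambda}{qs}\big(\ln|\Pi_b|+bsM\big).$$

*Proof.* When a post causes doubling, the doubled rules carry less than a fraction $2sb_m\le2sb$ of the total weight. This holds whether or not the post is honest. So every final weight satisfies
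$$w(\pi)\le|\Pi_b|e^{2bsM}.\tag{9}$$

Let $\mathcal G_m$ be generated by $\mathcal G_0$ and by the draws and rewards, at this level, of the honest agents among $1,\dots,m$. Honest agents post nothing during the level before their turn. So the posts of agents $1,\dots,m-1$, and hence $P_{\ell+1}^{(m)}$, are $\mathcal G_{m-1}$-measurable. Given $\mathcal G_0$, the variable $\xi_m$ is independent of $\mathcal G_{m-1}$.

Fix $\pi\in\Pi_b$. Call an honest agent $m$ *eligible for $\pi$* if
$$P_\ell^{(m)}(k_*^{(m)})\ge s,\qquad P_{\ell+1}^{(m)}(k_*^{(m)})<2s,\qquad k_*^{(m)}\in\pi(m).$$
Eligibility is $\mathcal G_{m-1}$-measurable. Let $X_\pi$ be the product of $\xi_m$ over the eligible agents. Lemma 3 and successive conditioning give $\mathbb EX_\pi\le1$.

Let $Z_\pi$ count the eligible agents for which $\mathrm{Miss}_m$ occurs. Every eligible agent for which $\mathrm{Hit}_m$ occurs doubles $w(\pi)$. Thus the final weight satisfies $e^{\gamma Z_\pi}\le X_\pi w(\pi)$. By Jensen's inequality and (9),
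$$\gamma\,\mathbb E\max_\pi Z_\pi\le\ln\sum_\pi\mathbb Ee^{\gamma Z_\pi}\le2\ln|\Pi_b|+2bsM.$$
Theorem 2, applied to the realized set $\mathcal U_\ell$, gives $|\mathcal U_\ell|\le2\max_\pi Z_\pi$. The lemma now follows from (8). $\square$

We can now prove the theorem. With $b=\lceil K/\sqrt M\rceil$, we have $bM\le K\sqrt M+M$, and (1) gives $\ln|\Pi_b|\le\lambda\sqrt M$. Since $\sum_\ell1/s_\ell\le2K$ and $L\le\lambda/2$, Lemma 4 yields
$$\sum_{\ell\text{ low}}\mathbb E|\mathcal U_\ell|\le\frac{8\lambda}q\Big(2\lambda K\sqrt M+\frac\lambda2(K\sqrt M+M)\Big)\le\frac{20\lambda^2(K\sqrt M+M)}q.$$
Apply Lemma 2 with $\Psi=20\lambda^2(K\sqrt M+M)$. Our choice of $\rho$ gives $T\Psi/\rho=20\lambda^2M\rho$, so $R(T)\le170\lambda^3M\rho+1$. $\blacksquare$

### A.5 Proof of Theorem 4

Fix a phase and a low level, and keep the notation of A.4. The batch update has two properties, whatever the target agents post.

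1. Every arm in $\bigcup_j\pi_j(m)$ has probability at least $1/(rb)=2s$ under $P_{\ell+1}^{(m)}$.
2. Every $\pi\in\Pi_b$ covers at most $M/r$ of the posts left uncovered by $\pi_1,\dots,\pi_r$. Otherwise each of the $r$ greedy steps would have covered more than $M/r$ new posts.

For a fixed tuple $\sigma=(\sigma_0,\sigma_1,\dots,\sigma_r)\in\Pi_b^{r+1}$, consider the honest agents with
$$P_\ell^{(m)}(k_*^{(m)})\ge s\qquad\text{and}\qquad k_*^{(m)}\in\sigma_0(m)\setminus\bigcup_{j=1}^r\sigma_j(m).$$
This set is $\mathcal G_0$-measurable. Let $Z_\sigma$ and $Y_\sigma$ count its members for which $\mathrm{Miss}_m$ and $\mathrm{Hit}_m$ occur, respectively. Conditional independence and Lemma 3 give $\mathbb E[e^{\gamma Z_\sigma}2^{-Y_\sigma}]\le1$. By Jensen's inequality,
$$\mathbb E\max_\sigma\big(\gamma Z_\sigma-Y_\sigma\ln2\big)\le(r+1)\ln|\Pi_b|.\tag{10}$$

Now let $\sigma_1,\dots,\sigma_r$ be the realized greedy rules, and let $\sigma_0$ be the rule that Theorem 2 provides for the realized set $\mathcal U_\ell$. The first property gives $Z_\sigma\ge|\mathcal U_\ell|/2$, and the second gives $Y_\sigma\le M/r$. By (8) and (10),
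$$\mathbb E|\mathcal U_\ell|\le\frac{4\lambda}{qs}\Big((r+1)\ln|\Pi_b|+\frac Mr\Big).$$

By (1), $\ln|\Pi_b|\le\frac43\lambda Ksr$. Since $r<2M^{1/3}$, this gives $(r+1)\ln|\Pi_b|\le11\lambda KsM^{2/3}$. Also $M/r\le M^{2/3}+2sM$ and $Ks\ge1$. Therefore
$$\mathbb E|\mathcal U_\ell|\le\frac{48\lambda^2(KM^{2/3}+M)}q.$$
There are at most $\lambda/2$ low levels, so Lemma 2 applies with $\Psi=24\lambda^3(KM^{2/3}+M)$. For $\rho=\sqrt{T(1+K/M^{1/3})}$, it gives
$$R(T)\le(110\lambda^3+72\lambda^4)M\rho+1=O\left(\lambda^4\big(M^{5/6}\sqrt{KT}+M\sqrt T\big)\right).\qquad\blacksquare$$
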